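\documentclass{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\PI}{\mathsf{PI}}
\newcommand{\IncP}{\mathsf{IncP}}
\newcommand{\DelayP}{\mathsf{DelayP}}
\newcommand{\Sel}{\mathsf{Select}}
\newcommand{\Al}{\mathsf{Alarm}}
\newcommand{\Rep}{\mathsf{Report}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\LIST}{\textnormal{\textsc{List}}}
\newcommand{\COUNT}{\textnormal{\textsc{Count}}}
\newcommand{\COMP}{\textnormal{\textsc{Complete}}}
\newcommand{\pbDef}[3]{\begin{center}\fbox{\parbox{0.95\linewidth}{#1\\[2pt]
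\textsc{Instance:} #2\\ \textsc{Question:} #3}}\end{center}}

\title{Listing the Global Explanations of a Decision Tree:\\
the Consensus Method Is Optimal under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One subset-minimal explanation for a decision tree can be found in polynomial
time. Ordyniak, Paesani, Rychlicki and Szeider ask how hard it is to count or
to list all of them. Assuming the Strong Exponential Time Hypothesis (SETH), we
determine the exact dependence on the number of explanations in the global
case, where the explanations are the prime implicants of a class. Fix $d\geq 2$
and consider a tree of size $s$ whose features take at most $d$ values. The
classical consensus method lists its $N$ explanations in time
$N^{d}s^{\bigoh(1)}$, and does so incrementally. We prove that under SETH they
cannot be listed, or even counted, in time $N^{d-\varepsilon}s^{\bigoh(1)}$ for
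any $\varepsilon>0$, even if the tree is ordered. Under the same hypothesis,
the prime implicants of binary decision trees and of OBDDs therefore cannot be
listed with polynomial delay. We thus obtain a natural problem that
conditionally separates polynomial delay from incremental polynomial time, and
one for every integer level $d\geq2$ of the incremental-time hierarchy.
\end{abstract}

\section{Introduction}

An applicant who has been refused credit may be content with one reason for the
refusal. An auditor needs more. To be sure that a model never refuses on
unacceptable grounds, she has to see every minimal set of circumstances that
guarantees a refusal. There may be exponentially many such sets, so we cannot
expect to list them in time polynomial in the size of the model. We can still
hope to spend only polynomial time on each.

This paper asks whether that hope is justified for the simplest transparent
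model, a single decision tree. Ordyniak, Paesani, Rychlicki and
Szeider~\cite{OPRS} classify the complexity of finding \emph{one} explanation,
for local and global, abductive and contrastive explanations. For decision
trees, all four subset-minimal variants take polynomial time. They leave
counting and enumeration open. We show that, under a standard hypothesis, the
average cost of a global explanation must in the worst case grow with the
number of explanations, and we determine the rate of growth.

\subsection*{Our Approach}

The subset-minimal global explanations of a class are its \emph{prime
implicants}. The textbook way to list them is the \emph{consensus method} of
Blake and Quine~\cite{Blake,Quine}. It repeatedly combines known prime
implicants, one for each value of some feature, until nothing new appears. If
features have $d$ values and there are $N$ prime implicants, it inspects about
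$N^d$ combinations, almost all of them in vain. We use fine-grained complexity
to show that this waste cannot be avoided. Throughout, we measure the exponent
of $N$ and allow an arbitrary polynomial in the size $s$ of the tree.

\subsection*{Technical Contributions}

Our main result is Theorem~\ref{thm:main}.

\begin{quote}
\emph{Assume SETH, and fix $d\geq 2$ and $\varepsilon>0$. No algorithm lists or
counts the subset-minimal global explanations of an ordered decision tree whose
features have at most $d$ values in time $N^{d-\varepsilon}s^{\bigoh(1)}$.}
\end{quote}

The consensus method attains exponent $d$, so the bound is tight for every $d$.
The case $d=2$ is the binary setting of~\cite{OPRS}. The lower bound also
applies to deciding whether a given list of explanations is complete.

The proof turns a formula with $n$ variables into trees that have about
$2^{n/d}$ easily found explanations. A further explanation exists in one of the
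trees exactly if the formula is satisfiable. The difficulty is to keep the
total number of explanations small. A small tree can inspect only a small piece
of the formula on each path, so it needs \emph{selector} features that choose
the piece. By fixing some selectors, an explanation can restrict attention to a
subformula, which may have almost $2^n$ solutions. We overcome this with two
devices.
\begin{itemize}
\item \emph{Nearly constant addresses.} We split the variables into $d$ parts.
A test that concerns part $i$ is selected only if almost all selectors have
value $i$. Fixing even one selector then switches off almost all tests of the
other $d-1$ parts.
\item \emph{Absorption.} A violated clause may involve many parts, whereas
partial assignments can only be inconsistent in pairs. We therefore do not
forbid violations. Instead, we use polynomial fingerprints to make a single
violation satisfy almost all tests. Most of an assignment that violates a
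clause is then redundant, and very few such assignments survive minimisation.
\end{itemize}

Splitting the variables goes back to Williams~\cite{Williams}. The fingerprints
are those of the Merlin--Arthur protocol for disjointness of Aaronson and
Wigderson~\cite{AW}. They were brought to fine-grained complexity by Abboud,
Rubinstein and Williams~\cite{ARW}, and extended to many parties by Karthik,
Laekhanukit and Manurangsi~\cite{KLM}. Those reductions use them to create an
approximation gap. We use them to bound the number of minimal solutions.

\subsection*{Broader Impact}

Polynomial delay and incremental polynomial time are two of the basic notions
of efficient enumeration~\cite{JYP}. Capelli and Strozecki~\cite{CS} refine the
latter into a hierarchy according to the exponent of the number of solutions.
They prove that the hierarchy is strict under the Exponential Time Hypothesis
(ETH), using padded versions of satisfiability. Natural candidates for a
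separation are discussed in~\cite{CS,Strozecki}. We know of no earlier natural
problem whose exponent has been shown to be exactly $d$ for a given $d\geq2$.

Output-polynomial versions of the consensus method are classical for classes of
formulas with a tractable implicant test~\cite{BCH,CH}. The closest work to ours
is that of de Colnet and Marquis~\cite{dCM}, who list the prime implicants of
decision-DNNF circuits, and hence of decision trees and OBDDs, in incremental
polynomial time. Under SETH, their result cannot be improved to polynomial
delay for any of these three languages. For majority votes of many trees, even
recognising a minimal explanation is hard (see, e.g.,~\cite{Tableau}). Our
lower bound concerns a model for which recognition is easy.

Local explanations behave differently. The contrastive ones can all be listed
in polynomial time~\cite{HIIM}. The abductive ones can be exponentially
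many~\cite{Audemard}, and listing them amounts to hypergraph
dualization~\cite{dCM,HIIM}. To complete the picture, we include a short proof
by absorption that this is not possible in output-polynomial time under ETH
(Theorem~\ref{thm:local}). We claim no priority for that theorem or for the
idea behind it. We recall a 2026 announcement by Kobayashi, Kurita and Wasa of
an ETH lower bound for dualization, but have not been able to confirm this
reference. Our main theorem does not depend on it.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:problems} defines the
problems, and Section~\ref{sec:overview} summarises the results. The algorithms
are in Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:hard}.

\section{Preliminaries}\label{sec:prelim}

We write $[q]=\{1,\dots,q\}$, and $\FF_p$ for the field with $p$ elements.
Algorithms are deterministic and run on a random access machine.

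\subsection{Fine-Grained and Enumeration Complexity}

ETH states that, for some $\gamma>0$, 3-SAT on $n$ variables cannot be solved
in time $2^{\gamma n}n^{\bigoh(1)}$. SETH states that for every $\varepsilon>0$
there is a $k$ such that $k$-SAT cannot be solved in time
$2^{(1-\varepsilon)n}n^{\bigoh(1)}$~\cite{IP}. We need the Sparsification
Lemma.

\begin{lemma}[\cite{IPZ}]\label{lem:sparse}
For all $k$ and $\delta>0$ there is a constant $c$ such that a $k$-CNF formula
on $n$ variables can be rewritten, in time $2^{\delta n}n^{\bigoh(1)}$, as a
disjunction of at most $2^{\delta n}$ $k$-CNF formulas on the same variables,
each with at most $cn$ clauses. Consequently, under ETH there is a
$\gamma_0>0$ such that 3-SAT with $m$ clauses cannot be solved in time
$2^{\gamma_0m}m^{\bigoh(1)}$.
\end{lemma}

Consider an algorithm that lists solutions without repetition on inputs of size
$s$. It is \emph{output-polynomial} if its total running time is polynomial in
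$s$ and the number of solutions. It has \emph{polynomial delay} if it spends
time $s^{\bigoh(1)}$ before the first output, between consecutive outputs, and
after the last. It has \emph{incremental exponent} $a$ if, for every $t\geq1$,
within time $t^as^{\bigoh(1)}$ it has either listed $t$ solutions, or listed
all solutions and stopped. The last two notions define the classes $\DelayP$
and $\IncP_a$. We have $\DelayP\subseteq\IncP_1$, and
$\IncP=\bigcup_a\IncP_a$ is \emph{incremental polynomial time}.

\subsection{Examples and Models}

Every \emph{feature} $x$ has a finite domain $D_x$. An \emph{example} assigns a
value to every feature. A \emph{literal} has the form $(x=v)$ with $v\in D_x$.
A \emph{partial example} is a set of literals with at most one literal per
feature. A \emph{model} represents a function from examples to $\{0,1\}$.

A partial example $\tau$ \emph{forces} such a function $f$ if $f(e)=1$ for
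every example $e$ that agrees with $\tau$. A \emph{prime implicant} of $f$ is a
subset-minimal partial example that forces $f$. We write $\PI(f)$ for the set
of prime implicants.

\subsection{Decision Trees and Diagrams}

In a \emph{decision tree} (DT), every inner node tests a feature $x$ and has
one child for each value in $D_x$. Every leaf is labelled $0$ or $1$. We assume
without loss of generality that no path tests a feature twice. The tree is
\emph{ordered} if all paths respect one ordering of the features. The size
$\|\TT\|$ of a DT $\TT$ is its number of nodes plus the number of features.

A \emph{read-once decision diagram} is defined in the same way, with a rooted
acyclic graph in place of the tree. For binary features these are the FBDDs,
and the ordered ones are the OBDDs. In all these models, $\tau$ forces the
function exactly if no $0$-leaf is reachable along edges consistent with
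$\tau$. This can be tested in polynomial time. Hence a partial example that
forces the function can be shrunk greedily to a prime implicant in polynomial
time.

\section{Considered Problems and Parameters}\label{sec:problems}

We use the four types of explanation of~\cite{OPRS}, and we always mean
\emph{subset-minimal} ones. Let $M$ be a model.
\begin{itemize}
\item A \emph{global abductive} explanation for a class is a partial example
all of whose extensions are in that class.
\item A \emph{global contrastive} explanation for a class is a partial example
none of whose extensions is in that class.
\item A \emph{local abductive} explanation for an example $e$ is a set of
features whose values in $e$ determine $M(e)$.
\item A \emph{local contrastive} explanation for $e$ is a set of features such
that some change within this set alters $M(e)$.
\end{itemize}
Up to exchanging the two leaf labels, both types of global explanation are the
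elements of $\PI(M)$. They need not correspond to paths. For example, the tree
``if $x$ then $y$ else $z$'' has the prime implicants $\{x=1,y=1\}$,
$\{x=0,z=1\}$ and $\{y=1,z=1\}$.

For a fixed integer $d\geq2$, a \emph{$d$-DT} is a DT whose features have at
most $d$ values.

\pbDef{$d$-\LIST{} and $d$-\COUNT}{A $d$-DT $\TT$.}{List $\PI(\TT)$,
respectively compute $|\PI(\TT)|$.}

\pbDef{$d$-\COMP}{A $d$-DT $\TT$ and a list $L\subseteq\PI(\TT)$.}{Is
$L=\PI(\TT)$?}

Our parameters are $s=\|\TT\|$ and the number $N$ of explanations. For
$d$-\COMP{} we let $N=|L|$. If this number is zero, we set $N=1$.

\section{Overview of Results}\label{sec:overview}

Table~\ref{tab:results} summarises the cost of listing all explanations of a
single tree. Factors $s^{\bigoh(1)}$ are omitted. All lower bounds hold for
ordered trees. The first two rows also hold for counting and for testing
completeness. The second row is the main contribution, and the first row is its
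special case $d=2$.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
explanation & values & achievable & not achievable & result\\
\midrule
global & $2$ & $N^2$ & $N^{2-\varepsilon}$ (SETH)
  & Thms~\ref{thm:upper}, \ref{thm:main}\\
global & $\leq d$ & $N^d$ & $N^{d-\varepsilon}$ (SETH)
  & Thms~\ref{thm:upper}, \ref{thm:main}\\
global & $\leq d$ & $N^d$ & $N^{\gamma d}$ for some $\gamma>0$ (ETH)
  & Thm~\ref{thm:eth}\\
local contrastive & $2$ & $1$ & -- & \cite{HIIM}\\
local abductive & $2$ & $(s+N)^{o(\log(s+N))}$ & $N^{\bigoh(1)}$ (ETH)
  & \cite{FK,HIIM}, Thm~\ref{thm:local}\\
\bottomrule
\end{tabular}
\caption{Total time for listing the subset-minimal explanations of a decision
tree.}\label{tab:results}
\end{table}

\section{Algorithmic Results}\label{sec:alg}

The algorithms in this section are essentially
known~\cite{Blake,Quine,BCH,CH,dCM}. We give the proofs because we need the
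exact exponents.

\subsection{DTs and their Ensembles}

\begin{theorem}\label{thm:upper}
For every fixed $d\geq 2$, $d$-\LIST{} is in $\IncP_d$. Hence $d$-\LIST,
$d$-\COUNT{} and $d$-\COMP{} can be solved in time $N^ds^{\bigoh(1)}$.
\end{theorem}
\begin{proof}
We keep the known prime implicants in a trie. To \emph{insert} a partial
example that forces $\TT$, we shrink it to a prime implicant, and we store and
output the result if it is new. We first insert the path to every $1$-leaf.

Then we process, once each, all pairs consisting of a feature $x$ and a tuple
$(\pi_v)_{v\in D_x}$ of known prime implicants. If $(x=v)\in\pi_v$ for all $v$,
and the \emph{consensus} $\bigcup_v(\pi_v\setminus\{x=v\})$ is a partial
example, then the consensus forces $\TT$ and we insert it. While at most $t$
prime implicants are known, at most $t^ds$ pairs are available. This gives the
time bound.

It remains to show that, at the end, every $\tau$ that forces $\TT$ contains a
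known prime implicant. We use induction on the number of features that $\tau$
leaves free. If there are none, then $\tau$ contains the path to a $1$-leaf.
Otherwise, let $x$ be free. Each $\tau\cup\{x=v\}$ contains a known $\pi_v$. If
some $\pi_v$ does not mention $x$, we are done. If all do, their consensus is
contained in $\tau$ and has been inserted.

For $d$-\COMP, we stop the algorithm if it produces $|L|+1$ outputs.
\end{proof}

An ensemble of $\ell$ trees is equivalent to one tree of size
$s^{\bigoh(\ell)}$, by the product construction in the proof
of~\cite[Theorem~11]{OPRS}. So Theorem~\ref{thm:upper} extends to ensembles of
any fixed size.

\subsection{Decision Diagrams}

\begin{proposition}\label{prop:diagram}
For every fixed $d\geq2$, the prime implicants of a read-once decision diagram
whose features have at most $d$ values can be listed in total time
$N^ds^{\bigoh(1)}$.
\end{proposition}
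\begin{proof}
Let $f$ be the function of the diagram. The function $g$ at a node is the
restriction of $f$ by the literals $\beta$ on a path to that node. If
$\pi\in\PI(g)$, then $\pi\cup\beta$ contains some $\pi'\in\PI(f)$, and
$\pi'\setminus\beta=\pi$ by the minimality of $\pi$. Hence $|\PI(g)|\leq N$.

Suppose that the node tests $x$ and that its children compute the functions
$g_v$. Every prime implicant of $g$ has the form $\pi_v\cup\{x=v\}$ or
$\bigcup_v\pi_v$, where $\pi_v\in\PI(g_v)$. We work bottom-up and test these at
most $dN+N^d$ candidates at each node.
\end{proof}

\section{Hardness Results}\label{sec:hard}

We begin with the standard observation that it suffices to prove hardness of
testing completeness.

\begin{lemma}\label{lem:clock}
Let $a\geq1$ be rational. If $d$-\LIST{} or $d$-\COUNT{} can be solved in time
$N^as^{\bigoh(1)}$ on ordered trees, then so can $d$-\COMP.
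\end{lemma}
\begin{proof}
Run the algorithm for the time that it is allowed when $|\PI(\TT)|=|L|$. The
list $L$ is complete exactly if the algorithm stops within this time and finds
that there are $|L|$ prime implicants.
\end{proof}

\subsection{A Reduction from Satisfiability}

The next lemma is the core of the paper.

\begin{lemma}\label{lem:reduction}
Fix integers $d,k\geq2$ and $c\geq1$, and a real $\delta>0$. There is an
algorithm that maps a $k$-CNF formula $\varphi$ with $n$ variables and at most
$cn$ clauses to $\bigoh(2^{\delta n})$ instances $(\TT,L)$ of $d$-\COMP{} such
that:
\begin{enumerate}[(1)]
\item every $\TT$ is ordered and has size at most $2^{\delta n}n^{\bigoh(1)}$;
\item every instance is computed in time $2^{(1/d+\delta)n}n^{\bigoh(1)}$,
which also bounds $|L|$; and
\item $\varphi$ is satisfiable if and only if $L\neq\PI(\TT)$ for at least one
of the instances.
\end{enumerate}
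\end{lemma}
\begin{proof}
Let $q\geq2$ be a large constant, and let $p$ be a prime with
$q^2\leq p\leq2q^2$. We may assume that $\varphi$ is non-empty and has no empty
clause. By repeating literals and clauses, we ensure that every clause has
exactly $k$ literals and that the number $m$ of clauses is a multiple of
$pq^2$. Then $m\leq cn+pq^2$.

Call a quantity \emph{negligible} if it is $2^{\bigoh(m\log q/q)}$, where the
hidden constant depends only on $d$ and $k$. Only finitely many negligible
quantities occur below. We choose $q$ so large that each of them is
$\bigoh(2^{\delta n})$. The degrees of polynomials in $n$ may depend on $q$.

\paragraph{Parts, groups and batches.}
Let $D=\{0,\dots,d-1\}$. Split the variables into \emph{parts} $V_i$, $i\in D$,
each of size at most $n/d+1$. Split the clauses into $m/q^2$ \emph{groups}, and
arrange each group as a $q\times q$ array. Distribute the groups evenly over
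$p$ \emph{batches}, indexed by the elements $\rho\in\FF_p$. At most $km/p$
variables occur in a batch.

Let $V_{\Gamma,i}$ be the set of variables of $V_i$ that occur in the group
$\Gamma$, and let $A_{\Gamma,i}$ be the set of truth assignments to
$V_{\Gamma,i}$. We regard the sets $A_{\Gamma,i}$ as pairwise disjoint. Let
$U_{i,\rho}$ be the set of variables of $V_i$ that occur in batch $\rho$.

\paragraph{Fingerprints.}
For $\alpha\in A_{\Gamma,i}$, $r\in[q]$ and $j\in[k]$, let $P^\alpha_{r,j}$ be
the polynomial over $\FF_p$ of degree less than $q$ with the following values
at $t\in[q]$. Consider the $j$th literal of the clause in row $r$ and column
$t$ of $\Gamma$. We set $P^\alpha_{r,j}(t)=0$ if its variable is in $V_i$ and
$\alpha$ makes it true, and $P^\alpha_{r,j}(t)=1$ otherwise. The
\emph{fingerprint} of $\alpha$ at $\rho\in\FF_p$ is
\[
h_\rho(\alpha)=\bigl(P^\alpha_{r,j}(\rho)\bigr)_{r\in[q],\,j\in[k]}
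\in\FF_p^{qk}.
\]
Distinct $\alpha,\alpha'\in A_{\Gamma,i}$ disagree on a literal of $\Gamma$, so
$P^\alpha_{r,j}\neq P^{\alpha'}_{r,j}$ for some $r$ and $j$. Their fingerprints
therefore coincide for fewer than $q$ values of $\rho$.

For $\bar\alpha=(\alpha_i)_{i\in D}$ with $\alpha_i\in A_{\Gamma,i}$, and for
$\mu=(\mu^i)_{i\in D}$ with $\mu^i\in\FF_p^{qk}$, put
\[
Q_{\bar\alpha}=\sum_{r\in[q]}\ \prod_{i\in D}\ \prod_{j\in[k]}
P^{\alpha_i}_{r,j},
\qquad
\Psi(\mu)=\sum_{r\in[q]}\ \prod_{i\in D}\ \prod_{j\in[k]}\mu^i_{r,j}.
\]
The polynomial $Q_{\bar\alpha}$ has degree less than $dkq$, and
\begin{equation}\label{eq:eval}
Q_{\bar\alpha}(\rho)=\Psi\bigl((h_\rho(\alpha_i))_{i\in D}\bigr)
\qquad\text{for all }\rho\in\FF_p.
\end{equation}
For $t\in[q]$, the value $Q_{\bar\alpha}(t)$ is the number of clauses in column
$t$ that $\bar\alpha$ violates. This number is at most $q<p$. Hence
$\bar\alpha$ satisfies all clauses of $\Gamma$ exactly if $Q_{\bar\alpha}$
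vanishes on $[q]$.

A \emph{guess} assigns to every group $\Gamma$ a polynomial $Q_\Gamma$ of
degree less than $dkq$ that vanishes on $[q]$. There are at most
$p^{dkq\cdot m/q^2}$ guesses, which is negligible. A truth assignment
\emph{matches} a guess if, for every $\Gamma$, the tuple $\bar\alpha$ of its
restrictions to the sets $V_{\Gamma,i}$ satisfies $Q_{\bar\alpha}=Q_\Gamma$. An
assignment satisfies $\varphi$ exactly if it matches some guess. We build one
instance for each guess, so fix a guess from now on.

A \emph{transcript} for $(\rho,\Gamma)$ is a tuple $\mu=(\mu^i)_{i\in D}$ with
entries in $\FF_p^{qk}\cup\{\bot\}$ such that either some entry is $\bot$, or
$\Psi(\mu)=Q_\Gamma(\rho)$. Let $\ell$ be the least integer with
$d^\ell\geq(p^{qk}+1)^d$. Then $\ell=\bigoh(q\log q)$. For every $\rho$ and
every group $\Gamma$, whether or not it belongs to batch $\rho$, fix a
surjection from $D^\ell$ onto the transcripts for $(\rho,\Gamma)$.

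\paragraph{The model.}
There are three kinds of features, $\bigoh(n)$ in total.
\begin{itemize}
\item The \emph{variables} of $\varphi$ are binary features.
\item For all $\Gamma$, $i$ and $\alpha\in A_{\Gamma,i}$ there is a binary
\emph{flag} $w_\alpha$. A flag is \emph{raised} if it is assigned the
value~$1$.
\item For every $\rho\in\FF_p$ there is a block $Y_\rho$ of \emph{selectors}
with domain $D$. It consists of one selector $z_\rho$ and, for every group
$\Gamma$, a tuple $y_{\rho,\Gamma}$ of $\ell$ selectors. The value of
$y_{\rho,\Gamma}$ encodes a transcript for $(\rho,\Gamma)$.
\end{itemize}
We define three kinds of Boolean functions of an example.
\begin{itemize}
\item $\Sel_{i,\rho}$ holds if all selectors outside $Y_\rho$ have value $i$,
and $z_\rho=(i+1)\bmod d$.
\item $\Al_{\rho,\Gamma}$ holds if there are $i\in D$ and
$\alpha\in A_{\Gamma,i}$ such that $w_\alpha$ is raised and
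$h_\rho(\alpha)\neq\mu^i$. Here $\mu$ is the transcript encoded by
$y_{\rho,\Gamma}$.
\item $\Rep_{i,\rho}$ holds if, for every group $\Gamma$ of batch $\rho$, the
flag $w_\alpha$ is raised, where $\alpha\in A_{\Gamma,i}$ is given by the
values of the variables.
\end{itemize}
The function to be explained is
\begin{equation}\label{eq:model}
f=\bigwedge_{i\in D}\ \bigwedge_{\rho\in\FF_p}
\Bigl(\neg\Sel_{i,\rho}\ \vee\ \bigvee_{\Gamma}\Al_{\rho,\Gamma}\ \vee\
\Rep_{i,\rho}\Bigr),
\end{equation}
where $\Gamma$ ranges over all groups.

\begin{claim}\label{cl:tree}
The function $f$ has an ordered $d$-DT $\TT$ that can be constructed in time
$2^{\delta n}n^{\bigoh(1)}$.
\end{claim}

The conditions $\Sel_{i,\rho}$ are mutually exclusive. Indeed, if $i\neq i'$,
then $\Sel_{i,\rho}$ and $\Sel_{i',\rho'}$ disagree on any block other than
$Y_\rho$ and $Y_{\rho'}$, and such a block exists. If $i=i'$ and
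$\rho\neq\rho'$, they disagree on $z_\rho$. Exactly $dp\cdot d^{\ell m/q^2}$
assignments to the selectors satisfy one of these conditions, and
$d^{\ell m/q^2}$ is negligible.

We order the features so that selectors come first, then variables, then flags.
The tree reads the selectors, and it ends in a $1$-leaf as soon as the values
read contradict every $\Sel_{i,\rho}$. Otherwise it arrives at a unique pair
$(i,\rho)$ and knows all transcripts encoded in $Y_\rho$. It then reads the at
most $km/p$ variables of $U_{i,\rho}$.

What remains is a condition of the form ``some flag in $B$ is raised, or all
flags in $C$ are raised'', for known sets $B$ and $C$. The tree reads the flags
of $B\cup C$ in order. It accepts when it meets a raised flag of $B$. After the
first flag of $C$ that has value $0$, it reads only flags of $B$. This takes
$\bigoh(n^2)$ nodes. The total size is
$d^{\ell m/q^2}2^{km/p}n^{\bigoh(1)}$, and the product of the first two factors
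is negligible. This proves Claim~\ref{cl:tree} and statement~(1).

\begin{claim}\label{cl:split}
A partial example $\tau$ forces $f$ if and only if, for every pair $(i,\rho)$,
it forces $\neg\Sel_{i,\rho}$, or $\Al_{\rho,\Gamma}$ for some $\Gamma$, or
$\Rep_{i,\rho}$.
\end{claim}

The condition is clearly sufficient. Suppose that, for some $(i,\rho)$, none of
these functions is forced. All of them are monotone in the flags. So each is
false on some extension of $\tau$ in which all flags left free by $\tau$ are
$0$. Apart from flags, the functions depend on pairwise disjoint sets of
features. The extensions can therefore be combined into one that falsifies the
conjunct $(i,\rho)$ of~\eqref{eq:model}. This proves Claim~\ref{cl:split}.

\medskip
Each of the three alternatives is easy to describe. Forcing
$\neg\Sel_{i,\rho}$ takes a single literal. The function $\Al_{\rho,\Gamma}$
depends on at most $\lambda=\ell+d2^{kq^2}$ features, which is a constant. For
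the third, let $\xi$ be a partial assignment of the variables. Let
$\rep_{i,\rho}(\xi)$ consist of
\begin{itemize}
\item the literals of $\xi$ on $U_{i,\rho}$, and
\item the literals $(w_\alpha=1)$ for all groups $\Gamma$ of batch $\rho$ and
all $\alpha\in A_{\Gamma,i}$ consistent with $\xi$.
\end{itemize}
Then $\rep_{i,\rho}(\xi)$ forces $\Rep_{i,\rho}$. Conversely, if $\tau$ forces
$\Rep_{i,\rho}$ and $\xi$ is its restriction to the variables, then
$\rep_{i,\rho}(\xi)\subseteq\tau$. In particular, we can test in time
$n^{\bigoh(1)}$ whether a partial example forces $f$, and whether it is a prime
implicant.

\paragraph{Absorption.}
A partial example has a \emph{conflict} at a group $\Gamma$ if it raises
\begin{enumerate}[(a)]
\item two flags $w_\alpha,w_{\alpha'}$ with distinct
$\alpha,\alpha'\in A_{\Gamma,i}$ for some $i$, or
\item flags $w_{\alpha_i}$ with $\alpha_i\in A_{\Gamma,i}$, one for each
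$i\in D$, such that $Q_{\bar\alpha}\neq Q_\Gamma$.
\end{enumerate}

\begin{claim}\label{cl:absorb}
If $\tau$ has a conflict at $\Gamma$, then it forces $\Al_{\rho,\Gamma}$ for
all but at most $dkq$ values of $\rho$. If $\tau$ has no conflict and assigns
no selector, then it forces no $\Al_{\rho,\Gamma}$ and no $\neg\Sel_{i,\rho}$.
\end{claim}

In case (a), we have $h_\rho(\alpha)\neq h_\rho(\alpha')$ for all but at most
$q$ values of $\rho$. For such a $\rho$, no transcript agrees with both
fingerprints. In case (b), we have $Q_{\bar\alpha}(\rho)\neq Q_\Gamma(\rho)$
for all but at most $dkq$ values of $\rho$. For such a $\rho$, the tuple
$(h_\rho(\alpha_i))_{i\in D}$ is not a transcript, by~\eqref{eq:eval}. Every
transcript thus differs from it in some entry. In both cases the alarm is
forced.

Now suppose that $\tau$ has no conflict and assigns no selector. Clearly it
does not force $\neg\Sel_{i,\rho}$. Fix $\rho$ and $\Gamma$. For each $i$, at
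most one flag $w_{\alpha_i}$ with $\alpha_i\in A_{\Gamma,i}$ is raised. Put
$\mu^i=h_\rho(\alpha_i)$ if there is one, and $\mu^i=\bot$ otherwise. As there
is no conflict of type (b), $\mu$ is a transcript. Let $y_{\rho,\Gamma}$ encode
$\mu$, and set all free flags to $0$. This falsifies $\Al_{\rho,\Gamma}$ and
proves Claim~\ref{cl:absorb}.

\paragraph{Counting the prime implicants.}
Let $\tau\in\PI(f)$, and let $\xi$ be its restriction to the variables. Call a
pair $(i,\rho)$ \emph{open} if $\tau$ forces neither $\neg\Sel_{i,\rho}$ nor
any $\Al_{\rho,\Gamma}$. Let $O$ be the set of open pairs, and let
$U=\bigcup_{(i,\rho)\in O}U_{i,\rho}$.

For each pair that is not open, at most $\lambda$ literals of $\tau$ suffice to
force its conjunct. Let $\sigma\subseteq\tau$ collect such literals for all
these pairs, so that $|\sigma|\leq dp\lambda$. For each open pair,
Claim~\ref{cl:split} gives $\rep_{i,\rho}(\xi)\subseteq\tau$. Together these
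subsets of $\tau$ force $f$. By minimality,
\begin{equation}\label{eq:shape}
\tau=\sigma\cup\bigcup_{(i,\rho)\in O}\rep_{i,\rho}(\xi).
\end{equation}
Thus $\tau$ is determined by $O$, $\sigma$ and the restriction $\xi|_U$. Since
$d$, $p$ and $\lambda$ are constants, there are only $n^{\bigoh(1)}$ choices
for $(O,\sigma)$. We distinguish three types of prime implicant.

\smallskip\noindent\emph{Type 1: $\tau$ has a conflict.}
By Claim~\ref{cl:absorb}, at most $dkq$ batches occur in open pairs. Hence
\[
|U|\leq dkq\cdot km/p\leq dk^2m/q.
\]
There are at most $3^{|U|}$ choices for $\xi|_U$, which is negligible.

\smallskip\noindent\emph{Type 2: $\tau$ has no conflict and assigns a
selector.}
Say that it gives the value $i_0$ to a selector in $Y_{\rho_0}$. This literal
forces $\neg\Sel_{i,\rho}$ whenever $i\neq i_0$ and $\rho\neq\rho_0$. Every
variable in $U$ therefore lies in $V_{i_0}$ or occurs in batch $\rho_0$, so
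\[
|U|\leq n/d+1+km/p.
\]
Moreover, $\xi$ assigns every variable of $U$. Otherwise some
$\rep_{i,\rho}(\xi)$ in~\eqref{eq:shape} would contain a conflict of type~(a).
There are thus at most $2^{|U|}=\bigoh(2^{(1/d+\delta)n})$ choices for
$\xi|_U$.

\smallskip\noindent\emph{Type 3: $\tau$ has no conflict and assigns no
selector.}
We show that such a prime implicant exists exactly if some assignment matches
the guess.

Suppose that $\tau$ has type 3. By Claim~\ref{cl:absorb}, all pairs are open.
As for type 2, $\xi$ assigns all of $U$, which is now the set of all variables
that occur in $\varphi$. By~\eqref{eq:shape}, $\tau$ raises the flags of all
restrictions of $\xi$ to the sets $V_{\Gamma,i}$. Since there is no conflict of
type (b), $\xi$ matches the guess.

Conversely, suppose that a truth assignment $\xi$ matches the guess. Then
$\bigcup_{i,\rho}\rep_{i,\rho}(\xi)$ forces $f$, has no conflict and assigns no
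selector. Any prime implicant contained in it has type 3.

\paragraph{The list.}
Let $L$ be the set of prime implicants of types 1 and 2. To compute it, we go
through all pairs $(O,\sigma)$ with $|\sigma|\leq dp\lambda$. If $U$ obeys the
size bound for type 1, we try all partial assignments of $U$. If it obeys the
size bound for type 2, we try all total assignments of $U$. We keep the
set~\eqref{eq:shape} if it is a prime implicant that has a conflict or assigns
a selector, and we remove duplicates by sorting. This takes time
$2^{(1/d+\delta)n}n^{\bigoh(1)}$, which proves~(2).

Finally, $L\neq\PI(\TT)$ exactly if some assignment matches the guess. Since we
try every guess, (3) follows.
\end{proof}

\subsection{Global Explanations}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Assume SETH. For every fixed $d\geq2$ and $\varepsilon>0$, none of $d$-\LIST,
$d$-\COUNT{} and $d$-\COMP{} can be solved in time
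$N^{d-\varepsilon}s^{\bigoh(1)}$, even on ordered trees.
\end{theorem}
\begin{proof}
We may assume that $\varepsilon$ is rational and at most $1$. By
Lemma~\ref{lem:clock}, it suffices to exclude an algorithm for $d$-\COMP{} with
running time $\bigoh(N^{d-\varepsilon}s^b)$ for a constant $b$. Suppose that
there is one, and put
\[
\delta=\frac{\varepsilon}{2d(d+b+2)}.
\]
Let $k\geq2$ be arbitrary. Given a $k$-CNF formula on $n$ variables, apply
Lemma~\ref{lem:sparse}, and then apply Lemma~\ref{lem:reduction} to each
resulting formula. This yields $\bigoh(2^{2\delta n})$ instances, and the
formula is satisfiable exactly if one of the lists is incomplete. Up to a
polynomial factor, we can build and solve all instances in time $2^{\theta n}$,
where
\[
\theta=2\delta+\Bigl(\frac1d+\delta\Bigr)(d-\varepsilon)+b\delta
\leq1-\frac{\varepsilon}{d}+(d+b+2)\delta=1-\frac{\varepsilon}{2d}.
\]
This bound does not depend on $k$, which contradicts SETH.
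\end{proof}

\begin{corollary}\label{cor:hierarchy}
Assume SETH. Then the following hold.
\begin{enumerate}[(1)]
\item For every $d\geq2$, $d$-\LIST{} is in $\IncP_d$ but not in $\IncP_a$ for
any $a<d$.
\item Listing the subset-minimal global abductive, or global contrastive,
explanations of a binary decision tree is in $\IncP$ but not in $\DelayP$.
\item The prime implicants of an OBDD or FBDD can be listed in time
$N^2s^{\bigoh(1)}$, but not in time $N^{2-\varepsilon}s^{\bigoh(1)}$ for any
$\varepsilon>0$. The lower bound also holds for decision-DNNF circuits.
\end{enumerate}
\end{corollary}
\begin{proof}
An algorithm with incremental exponent $a$ stops within time
$(N+1)^as^{\bigoh(1)}$. So (1) and (2) follow from Theorems~\ref{thm:upper}
and~\ref{thm:main}. The upper bound in (3) is Proposition~\ref{prop:diagram}.
For the lower bound, an ordered binary DT is an OBDD, and hence also an FBDD
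and a decision-DNNF circuit.
\end{proof}

The weaker hypothesis ETH still makes the exponent grow linearly with $d$. It
therefore places $d$-\LIST{} in $\IncP\setminus\DelayP$ for every sufficiently
large fixed $d$.

\begin{theorem}\label{thm:eth}
Assume ETH. There is a $\gamma>0$ such that, for every fixed $d\geq2$,
$d$-\LIST{} cannot be solved in time $N^{\gamma d}s^{\bigoh(1)}$, even on
ordered trees.
\end{theorem}
\begin{proof}
Let $\varphi$ be a 3-CNF formula with $m$ clauses, none of them tautological.
Let $h=\lceil\log_dm\rceil$, and choose a set $S\subseteq\mathbb{Z}_d^h$ of
size $\lceil m/d\rceil$. Index the clauses by distinct pairs
$(r,u)\in\mathbb{Z}_d\times S$. The clause with index $(r,u)$ gets the address
$(r,u_1+r,\dots,u_h+r)$. The tree reads $h+1$ selectors with domain
$\mathbb{Z}_d$. If they spell the address of a clause, it evaluates that
clause, and otherwise it accepts. It is ordered and has polynomial size.

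A prime implicant that assigns no selector exists exactly if $\varphi$ is
satisfiable. Consider one that assigns a selector. For each $u\in S$, at most
one $r$ gives an address consistent with it. So at most $\lceil m/d\rceil$
clauses have such an address. By minimality, its remaining literals are
obtained by choosing one literal from each of these clauses. An unsatisfiable
formula therefore yields
\[
N\leq(d+1)^{h+1}\,3^{\lceil m/d\rceil}=3^{m/d}m^{\bigoh(1)}.
\]
Run the supposed algorithm for the time it is allowed under this bound. The
formula is satisfiable exactly if the algorithm does not stop, or outputs a
prime implicant that assigns no selector. This takes time
$3^{\gamma m}m^{\bigoh(1)}$, which contradicts Lemma~\ref{lem:sparse} for
$\gamma\leq\gamma_0/2$.
\end{proof}

\subsection{Local Explanations}

For a binary DT and a given example, there are at most $s$ minimal local
contrastive explanations, and they can be computed in polynomial time. The
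minimal local abductive explanations are their minimal
transversals~\cite{HIIM}. These can be listed in time $(s+N)^{o(\log(s+N))}$ by
the algorithm of Fredman and Khachiyan~\cite{FK}. Absorption alone shows that
no constant exponent is possible under ETH. As explained in the introduction,
we include this for completeness and do not claim it as new.

\begin{theorem}\label{thm:local}
Assume ETH. The subset-minimal local abductive explanations of an example with
respect to an ordered binary DT cannot be listed in output-polynomial time.
\end{theorem}
\begin{proof}
Let $\varphi$ be a 3-CNF formula with non-empty clauses $C_1,\dots,C_m$. Let
$b=\lceil m^{1/3}\rceil$, and let $p$ be a prime with $m<p\leq2m$. Split the
variables into $K=\bigoh(m^{2/3})$ blocks of size at most $b$. For an
assignment $\alpha$ to a block, let $P_\alpha$ be the polynomial over $\FF_p$
of degree less than $b$ whose coefficients are the bits of $\alpha$.

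We define a hypergraph. Its vertices are the pairs $(u,\alpha)$, where
$u\in[K]$ and $\alpha$ is an assignment to block $u$. For all $j\in[m]$ and
$\mu\in\FF_p^K$ it has the non-empty edge
\[
\{(u,\alpha)\mid\alpha\text{ makes a literal of }C_j\text{ true, or }
P_\alpha(j)\neq\mu_u\}.
\]
A vertex set $X$ meets all edges with index $j$ exactly if it contains a vertex
that makes a literal of $C_j$ true, or two vertices $(u,\alpha),(u,\alpha')$
with $P_\alpha(j)\neq P_{\alpha'}(j)$. Call $X$ \emph{consistent} if it has at
most one vertex per block. Then $\varphi$ is satisfiable exactly if there is a
consistent minimal transversal.

An inconsistent transversal contains two vertices of the same block. These two
meet all edges with index $j$, for all but at most $b-1$ indices $j$. Each
remaining index needs at most two further vertices. So an inconsistent minimal
transversal has at most $2b$ vertices, and there are at most
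$(K2^b+1)^{2b}=2^{\bigoh(m^{2/3})}$ of them. The hypergraph has size
$2^{\bigoh(m^{2/3}\log m)}$.

By~\cite[Lemma~24]{OPRS}, for any given set of examples one can construct in
polynomial time an ordered DT whose positive examples are exactly those. Apply
this to the characteristic vectors of the edges. The minimal local abductive
explanations of the all-zero example are then the minimal transversals. We run
an output-polynomial algorithm with a time limit, as in the proof of
Theorem~\ref{thm:eth}. This decides $\varphi$ in time
$2^{\bigoh(m^{2/3}\log m)}$ and contradicts Lemma~\ref{lem:sparse}.
\end{proof}

\section{Conclusion}

All four types of explanation are equally easy for a decision tree when one
subset-minimal explanation is wanted. They differ when all are wanted. Local
contrastive explanations take polynomial time in total. Global explanations
have exponent exactly $d$ under SETH, where $d$ is the largest number of values
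of a feature. Local abductive explanations have no constant exponent under ETH.
In the global case, the consensus method cannot be improved in the exponent of
$N$, even if we only want to count the explanations or confirm that none is
missing. These are worst-case statements, and they do not rule out faster
algorithms for the trees that learning algorithms typically produce.

Several questions remain. The consensus method stores all its output, and we do
not know whether global explanations can be listed in output-polynomial time
and polynomial space. For binary features, our separation from polynomial delay
uses SETH, and it would be interesting to derive it from ETH. Finally, our
selectors are tested at many nodes of the tree. We leave open whether
polynomial delay is possible when every feature is tested at a bounded number
of nodes.

\end{document}
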